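# A short proof of convergence for the excessive gap method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's excessive gap method reduces the duality gap of a structured non-smooth convex problem at the rate $O(1/k)$. We give a shorter proof of this theorem for the same iterates, with the same constant, and for arbitrary norms and prox-functions. We write the excessive gap condition in terms of the saddle function, with a weight in front of the gap. Adding three elementary inequalities shows that one step raises this weight from $1-\tau$ to $1$. The smoothed objectives are never differentiated, and the initialization needs no separate argument. The same statement gives the $O(1/k^2)$ rate for strongly convex problems.

**Keywords:** Convex optimization, saddle-point problems, excessive gap, primal-dual methods, rate of convergence.

## 1 Introduction

**Motivation.** This paper revisits the main result of Nesterov [4], Theorem 3. It states that a switching primal-dual scheme maintains the *excessive gap condition*, and hence has duality gap $O(1/k)$ after $k$ iterations (see also [6, Section 6.2] and the survey [2, Section 10.3]).

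The proof in [4] starts from the smoothing theorem of [5], by which the smoothed objectives have Lipschitz-continuous gradients. It then needs a bound on their linearizations (Lemma 2), an argument for the starting point (Lemma 3), an argument for the step (Theorem 1), and a recurrence for the parameters (Lemma 5 and Corollary 1). For strongly convex problems the development is repeated (Lemmas 6–9 and Theorem 4).

We replace these results by one statement about one step, Theorem 1 below. Apart from convexity, it uses only the quadratic growth of a strongly convex function around its minimizer. The initialization is its case $\tau=1$, the strongly convex scheme is the case where one smoothing parameter is zero, and the parameters are checked in one line. No result of [4] or [5] is used.

The condition, the schemes, and the comparison point $(1-\tau)\bar x+\tau x$ in our proof all come from [4]. Testing a saddle function at arbitrary points and absorbing the coupling term into squares is standard for other primal-dual methods [1, 3]. Starting an accelerated scheme with $\tau=1$ is also standard [8, 10].

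The closest later work is by Tran-Dinh and coauthors. The paper [9] decreases both smoothing parameters at once, for linearly constrained problems with a Euclidean dual prox-function. The paper [8] reduces a smoothed gap using prox-functions with Lipschitz gradients. The paper [7] analyzes a related Euclidean method in the convex and strongly convex cases together. These works concern modified methods and use gradients of smoothed functions. Our contribution is the short argument for the original method.

Section 2 sets up the problem, and Section 3 introduces the weighted condition. Section 4 analyzes one step, and Section 5 extends the analysis to Bregman projections. The main theorem is proved in Section 6; its gradient mapping version does not need Section 5. Section 7 treats strongly convex problems.

**Notation.** The spaces $E_1$ and $E_2$ are real and finite-dimensional, with arbitrary norms, both written $\|\cdot\|$. A linear operator $A:E_1\to E_2^*$ has adjoint $A^*$, and $\|A\|$ is the least constant such that $\langle Ax,u\rangle\le\|A\|\,\|x\|\,\|u\|$ for all $x,u$. Numbered references to [4] follow its version of April 23, 2003.

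## 2 The model

Let $Q_1\subset E_1$ and $Q_2\subset E_2$ be nonempty closed convex sets, assumed bounded until Section 7. Let $\hat f$ and $\hat\phi$ be continuous convex functions on $Q_1$ and $Q_2$ respectively. Put

$$\Psi(x,u)=\hat f(x)+\langle Ax,u\rangle-\hat\phi(u).$$

The primal problem is to minimize $f(x)=\max_{u\in Q_2}\Psi(x,u)$ over $Q_1$. The dual problem is to maximize $\phi(u)=\min_{x\in Q_1}\Psi(x,u)$ over $Q_2$. Since the variables interact only through $A$,

$$\Psi(y,u)-\Psi(y,v)=\Psi(x,u)-\Psi(x,v)+\langle A(y-x),u-v\rangle. \tag{2.1}$$

A function $h$ on a convex set $Q$ is *$\sigma$-strongly convex*, where $\sigma>0$, if

$$h((1-t)z+tx)\le(1-t)h(z)+th(x)-\tfrac{\sigma}{2}t(1-t)\|x-z\|^2$$

for all $x,z\in Q$ and $t\in[0,1]$. If $h$ is also continuous and $Q$ is nonempty and closed, then $h$ has a unique minimizer on $Q$. We need one textbook fact.

**Lemma 1** *If $z$ minimizes a $\sigma$-strongly convex function $h$ on $Q$, then*

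$$h(x)-h(z)\ge\tfrac{\sigma}{2}\|x-z\|^2,\qquad x\in Q.$$

**Proof:**
The left-hand side of the defining inequality is at least $h(z)$. Subtract $h(z)$, divide by $t$, and let $t\downarrow0$. □

For $i=1,2$, fix a *prox-function* $d_i$, that is, a continuous $\sigma_i$-strongly convex function on $Q_i$ with minimum value $0$. Let $D_i=\max_{Q_i}d_i$, and let $x_0$ and $u_0$ be the minimizers of $d_1$ and $d_2$.

## 3 Weighted excessive gap condition

Let $\mu=(\mu_1,\mu_2)$ have nonnegative entries, and let $s\in[0,1]$. We say that $(\bar x,\bar u)\in Q_1\times Q_2$ satisfies $\mathrm{EG}_s(\mu)$ if

$$\boxed{\,s\,[\Psi(\bar x,u)-\Psi(x,\bar u)]\le\mu_1d_1(x)+\mu_2d_2(u)\quad\text{for all }x\in Q_1,\ u\in Q_2.\,} \tag{3.1}$$

Separating the variables shows that $\mathrm{EG}_1(\mu)$ is exactly the excessive gap condition of [4]:

$$f_{\mu_2}(\bar x):=\max_{u\in Q_2}\{\Psi(\bar x,u)-\mu_2d_2(u)\}\ \le\ \min_{x\in Q_1}\{\Psi(x,\bar u)+\mu_1d_1(x)\}=:\phi_{\mu_1}(\bar u).$$

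Three properties can be read off from (3.1).

**(a)** Every pair satisfies $\mathrm{EG}_0(\mu)$, because $d_1,d_2\ge0$.

**(b)** $\mathrm{EG}_1(\mu)$ implies $\mathrm{EG}_s(\mu')$ whenever $s\mu\le\mu'$ componentwise. To see this, multiply by $s$.

**(c)** $\mathrm{EG}_1(\mu)$ implies $f(\bar x)-\phi(\bar u)\le\mu_1D_1+\mu_2D_2$. To see this, use $d_i\le D_i$ and maximize the left-hand side over $x$ and $u$.

By (b), we may shrink $\mu$ by a factor $1-\tau$ if we lower the weight to $1-\tau$. The task of a step is to restore the weight to $1$.

## 4 Gradient mapping step

Fix $\tau\in(0,1]$, $\mu_1>0$ and $\mu_2\ge0$. Suppose that $\nabla\hat f$ is Lipschitz continuous with constant $M\ge0$, and that $\hat\phi+\mu_2d_2$ is $\kappa$-strongly convex. Let

$$L=M+\|A\|^2/\kappa,$$

and assume $L>0$. In the main theorem, $M=0$ and $\kappa=\mu_2\sigma_2$.

Given $(\bar x,\bar u)\in Q_1\times Q_2$, consider the $\mu_1\sigma_1$-strongly convex function

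$$h(x)=(1-\tau)\Psi(x,\bar u)+\mu_1d_1(x).$$

The *primal step* with parameters $(\tau,\mu)$ computes

$$\begin{aligned}
z&=\arg\min_{x\in Q_1}h(x), &\qquad \hat x&=(1-\tau)\bar x+\tau z,\\
\hat u&=\arg\max_{u\in Q_2}\{\Psi(\hat x,u)-\mu_2d_2(u)\}, &\qquad \bar u_+&=(1-\tau)\bar u+\tau\hat u,
\end{aligned} \tag{4.1}$$

and takes any point

$$\bar x_+\in\operatorname*{Arg\,min}_{y\in Q_1}\Big\{\ell(y)+\tfrac L2\|y-\hat x\|^2\Big\}. \tag{4.2}$$

Here $\ell$ is the linearization of $\Psi(\cdot,\hat u)$ at $\hat x$:

$$\ell(y)=\Psi(\hat x,\hat u)+\langle g,y-\hat x\rangle,\qquad g=\nabla\hat f(\hat x)+A^*\hat u.$$

If $M=0$, then simply $\ell=\Psi(\cdot,\hat u)$. In general, convexity of $\hat f$ and integration of $\nabla\hat f$ along a segment give

$$\ell(y)\le\Psi(y,\hat u)\le\ell(y)+\tfrac M2\|y-\hat x\|^2,\qquad y\in Q_1. \tag{4.3}$$

**Theorem 1** *Let $\tau^2L\le\mu_1\sigma_1$. If $(\bar x,\bar u)$ satisfies $\mathrm{EG}_{1-\tau}(\mu)$, then $(\bar x_+,\bar u_+)$ satisfies $\mathrm{EG}_1(\mu)$.*

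**Proof:**
Fix $x\in Q_1$ and $u\in Q_2$. Lemma 1, applied to the problem defining $\hat u$, gives

$$\Psi(\hat x,u)-\mu_2d_2(u)\le\Psi(\hat x,\hat u)-\mu_2d_2(\hat u)-\tfrac\kappa2\|u-\hat u\|^2.$$

Pass from $\hat x$ to $\bar x_+$ by (2.1). Then use $ab-\frac\kappa2b^2\le\frac{a^2}{2\kappa}$, with $a=\|A\|\,\|\bar x_+-\hat x\|$ and $b=\|u-\hat u\|$, together with (4.3):

$$\begin{aligned}
\Psi(\bar x_+,u)-\mu_2d_2(u)
&\le\Psi(\bar x_+,\hat u)-\mu_2d_2(\hat u)+\langle A(\bar x_+-\hat x),u-\hat u\rangle-\tfrac\kappa2\|u-\hat u\|^2\\
&\le\ell(\bar x_+)+\tfrac L2\|\bar x_+-\hat x\|^2-\mu_2d_2(\hat u).
\end{aligned} \tag{4.4}$$

Next, compare $\bar x_+$ in (4.2) with $y=(1-\tau)\bar x+\tau x$. Since $y-\hat x=\tau(x-z)$, Lemma 1 gives $\frac L2\|y-\hat x\|^2\le\frac{\mu_1\sigma_1}{2}\|x-z\|^2\le h(x)-h(z)$. Hence

$$\ell(\bar x_+)+\tfrac L2\|\bar x_+-\hat x\|^2\le(1-\tau)\ell(\bar x)+\tau\ell(x)+h(x)-h(z). \tag{4.5}$$

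Finally, $\mathrm{EG}_{1-\tau}(\mu)$ at the point $(z,\hat u)$, together with $\ell(\bar x)\le\Psi(\bar x,\hat u)$, gives

$$(1-\tau)\ell(\bar x)-\mu_2d_2(\hat u)\le h(z). \tag{4.6}$$

Adding (4.4), (4.5) and (4.6), we obtain

$$\Psi(\bar x_+,u)-\mu_2d_2(u)\ \le\ \tau\ell(x)+h(x)\ \le\ \Psi(x,\bar u_+)+\mu_1d_1(x),$$

where the last inequality uses $\ell(x)\le\Psi(x,\hat u)$ and concavity of $\Psi(x,\cdot)$. This is $\mathrm{EG}_1(\mu)$. □

For $\kappa=\mu_2\sigma_2$, our step is the step of [4], labelled by the parameters in force *after* it. The formulas for $g$ and $L$ are those given there for $\nabla f_{\mu_2}(\hat x)$ and $L_1(f_{\mu_2})$, so (4.2) is the gradient mapping $T_{\mu_2}(\hat x)$. There are two cases.

- If $\tau<1$ and $\mu_1=(1-\tau)\mu_1^{\rm old}$, then $z$ minimizes $\Psi(\cdot,\bar u)+\mu_1^{\rm old}d_1$. We get the update [4, (4.2)], and $\tau^2L\le\mu_1\sigma_1$ is the condition [4, (4.3)].
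- If $\tau=1$, then $\hat x=z=x_0$, whatever the input pair. We get the initialization [4, (4.1)].

The *dual step* is the primal step for the saddle function $(u,x)\mapsto-\Psi(x,u)$. It exchanges $(Q_1,\hat f,d_1,\mu_1)$ with $(Q_2,\hat\phi,d_2,\mu_2)$ and replaces $A$ by $-A^*$. This changes neither (3.1) nor $\|A\|$, so Theorem 1 applies to the dual step with the roles exchanged.

## 5 Bregman projection step

In this section only, let $d_1$ be differentiable, and put

$$\xi(z,x)=d_1(x)-d_1(z)-\langle\nabla d_1(z),x-z\rangle.$$

The update [4, (5.5)] keeps (4.1) and replaces (4.2) by

$$\tilde x=\arg\min_{x\in Q_1}\{\tau\ell(x)+\mu_1\xi(z,x)\},\qquad\bar x_+=(1-\tau)\bar x+\tau\tilde x. \tag{5.1}$$

**Theorem 2** *Theorem 1 remains true with (5.1) in place of (4.2).*

**Proof:**
The choice of $\bar x_+$ was used only in (4.5), so it suffices to check that inequality. Since $\bar x_+-\hat x=\tau(\tilde x-z)$, Lemma 1 for $\xi(z,\cdot)$ gives $\frac L2\|\bar x_+-\hat x\|^2\le\mu_1\xi(z,\tilde x)$. Therefore, for any $x\in Q_1$,

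$$\begin{aligned}
\ell(\bar x_+)+\tfrac L2\|\bar x_+-\hat x\|^2
&\le(1-\tau)\ell(\bar x)+\tau\ell(\tilde x)+\mu_1\xi(z,\tilde x)\\
&\le(1-\tau)\ell(\bar x)+\tau\ell(x)+\mu_1\xi(z,x).
\end{aligned}$$

Since $h-\mu_1d_1$ is convex and $z$ minimizes $h$,

$$\mu_1\xi(z,x)\le h(x)-h(z)-\langle\nabla h(z),x-z\rangle\le h(x)-h(z).\qquad\square$$

## 6 Convergence analysis

As in [4, Theorem 3], let $\hat f$ and $\hat\phi$ be affine, so that $M=0$ in both steps. We take $\kappa=\mu_2\sigma_2$ in the primal step and $\kappa=\mu_1\sigma_1$ in the dual step. As is implicit in [4], we assume $\|A\|,D_1,D_2>0$. For $k\ge0$ define $\mu^k=(\mu_{1,k},\mu_{2,k})$ by

$$\mu_{i,k}=\lambda_{i,k}\frac{C}{D_i},\qquad C=\|A\|\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}}.$$

Nesterov's choice of parameters is

$$\tau_k=\frac2{k+3},\qquad
(\lambda_{1,k},\lambda_{2,k})=\begin{cases}\big(\frac2{k+1},\frac2{k+2}\big),&k\text{ even},\\[2pt]\big(\frac2{k+2},\frac2{k+1}\big),&k\text{ odd}.\end{cases} \tag{6.1}$$

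Passing from $k$ to $k+1$ multiplies $\mu_1$ by $1-\tau_k$ if $k$ is even, and $\mu_2$ by $1-\tau_k$ if $k$ is odd. The other parameter is unchanged. By the comparison in Section 4, the following scheme is therefore exactly the method [4, (6.8)].

> **Method (6.2)**
>
> 1. **Initialization:** Obtain $(\bar x_0,\bar u_0)$ from any pair by the primal step with parameters $(1,\mu^0)$.
>
> 2. **Iterations ($k\ge0$):** Obtain $(\bar x_{k+1},\bar u_{k+1})$ from $(\bar x_k,\bar u_k)$ by the step with parameters $(\tau_k,\mu^{k+1})$, primal for even $k$ and dual for odd $k$.

**Theorem 3** (Nesterov [4, Theorem 3]) *For every $k\ge0$, the pair $(\bar x_k,\bar u_k)$ of method (6.2) satisfies the excessive gap condition $\mathrm{EG}_1(\mu^k)$, and*

$$f(\bar x_k)-\phi(\bar u_k)\le\frac{4\|A\|}{k+1}\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}}.$$

**Proof:**
For either kind of step, Theorem 1 requires $\tau^2\|A\|^2\le\mu_1\mu_2\sigma_1\sigma_2$, that is, $\tau^2\le\lambda_1\lambda_2$. Since $\lambda_{1,0}\lambda_{2,0}\ge1$, property (a) and Theorem 1 give $\mathrm{EG}_1(\mu^0)$ for the initial pair.

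Suppose that the $k$th pair satisfies $\mathrm{EG}_1(\mu^k)$. By (6.1),

$$(1-\tau_k)\lambda_{i,k}\ \le\ \tau_k\ \le\ \lambda_{i,k+1},\qquad i=1,2. \tag{6.3}$$

By the left inequality and (b), this pair satisfies $\mathrm{EG}_{1-\tau_k}(\mu^{k+1})$. By the right inequality and Theorem 1, the next pair satisfies $\mathrm{EG}_1(\mu^{k+1})$. This completes the induction. Now (c) bounds the gap by $(\lambda_{1,k}+\lambda_{2,k})C\le4C/(k+1)$. □

By Theorem 2, the same proof covers Bregman steps when the prox-functions are differentiable. It also covers the alternative initialization [4, (5.4)], which is the Bregman step with $\tau=1$ and $\lambda_1=\lambda_2=1$. That pair satisfies $\mathrm{EG}_1(\mu^0)$ by (a), Theorem 2, and (b) with $s=1$.

The proof did not use the order of the primal and dual steps. It also works for the parameters that make (6.3) tight, and these halve the constant. This is the simultaneous decrease of [9], here for arbitrary norms and prox-functions.

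**Corollary 1** *In method (6.2), take $\tau_k=\frac1{k+2}$ and $\lambda_{1,k}=\lambda_{2,k}=\frac1{k+1}$, and use primal and dual steps in any order. Then*

$$f(\bar x_k)-\phi(\bar u_k)\le\frac{2C}{k+1},\qquad k\ge0.$$

**Proof:**
We have $\lambda_{1,0}\lambda_{2,0}=1$, and (6.3) holds with equalities. The preceding induction and (c) apply. □

## 7 Strongly convex objective

Now let $\hat f$ be $\hat\sigma$-strongly convex, and let $\nabla\hat\phi$ be Lipschitz continuous with constant $L_2(\hat\phi)$. The set $Q_1$ may be unbounded, since Theorem 1 did not use boundedness. Take $\mu_1=0$, and omit the terms $\mu_1d_1$ and $\mu_1D_1$ throughout. The dual step is then available with

$$\kappa=\hat\sigma,\qquad L=L_2(\hat\phi)+\|A\|^2/\hat\sigma,$$

where again we assume $L>0$. Written out, it is

$$\begin{aligned}
w&=\arg\max_{u\in Q_2}\{(1-\tau)\Psi(\bar x,u)-\mu_2d_2(u)\},\qquad\hat u=(1-\tau)\bar u+\tau w,\\
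\hat x&=\arg\min_{x\in Q_1}\Psi(x,\hat u),\qquad\bar x_+=(1-\tau)\bar x+\tau\hat x,\\
\bar u_+&\in\operatorname*{Arg\,max}_{v\in Q_2}\Big\{\langle A\hat x-\nabla\hat\phi(\hat u),v-\hat u\rangle-\tfrac L2\|v-\hat u\|^2\Big\}.
\end{aligned} \tag{7.1}$$

Put

$$\tau_k=\frac2{k+3},\qquad\mu_{2,k}=\frac{4L}{(k+1)(k+2)\sigma_2},\qquad k\ge0.$$

Since $\mu_{2,k+1}=(1-\tau_k)\mu_{2,k}$, the following scheme is the method [4, (7.9)].

> **Method (7.2)**
>
> 1. **Initialization:** Obtain $(\bar x_0,\bar u_0)$ from any pair by (7.1) with $\tau=1$ and $\mu_2=\mu_{2,0}$.
>
> 2. **Iterations ($k\ge0$):** Obtain $(\bar x_{k+1},\bar u_{k+1})$ from $(\bar x_k,\bar u_k)$ by (7.1) with $\tau=\tau_k$ and $\mu_2=\mu_{2,k+1}$.

**Theorem 4** (Nesterov [4, Theorem 5]) *For every $k\ge0$, the pair $(\bar x_k,\bar u_k)$ of method (7.2) satisfies $\mathrm{EG}_1(0,\mu_{2,k})$, and*

$$f(\bar x_k)-\phi(\bar u_k)\le\frac{4LD_2}{(k+1)(k+2)\sigma_2}.$$

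**Proof:**
For the dual step, Theorem 1 requires $\tau^2L\le\mu_2\sigma_2$. This holds at the initialization because $\mu_{2,0}\sigma_2=2L$. It holds at iteration $k$ because

$$\tau_k^2L=\frac{4L}{(k+3)^2}\le\frac{4L}{(k+2)(k+3)}=\mu_{2,k+1}\sigma_2.$$

Thus (a) and Theorem 1 give $\mathrm{EG}_1(0,\mu_{2,0})$, while (b) and Theorem 1 carry the condition from $k$ to $k+1$. By (c), the gap is at most $\mu_{2,k}D_2$. □
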